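# Tight I/O Bounds for Query-Local Approximate Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many words must move between a fast memory of size $M$ and slow memory in order to approximate attention on $n$ tokens of dimension $d$. The method of Alman and Song replaces the exponential by a polynomial of degree $g$, which gives $r=\binom{d+g}{g}$ features. Papp, Sobczyk and Zouzias bounded the I/O cost of one computational graph for this method in four regimes, leaving gaps in two of them.

We prove a single tight bound for all regimes: $\Theta(nd+nrdw/M)$, where $w$ is the least integer with $w\binom{w+g}{g}\ge M$, capped at $d$. The lower bound does not fix a graph. It holds for every program with smooth operations in which no intermediate value depends on two different queries. For the smallest caches, the upper bound is a factor $\Theta(\sqrt M)$ below the earlier graph-specific lower bound. We also close both gaps for the earlier graph, and prove a nearly matching lower bound that assumes no polynomial approximation. Finally, we show that the restriction on mixing queries is necessary: without it, $nr^{1/2+o(1)}$ transfers suffice in the Alman–Song regime, even with constant memory.

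## 1 Introduction

An attention layer [18] receives matrices $Q,K,V\in\mathbb R^{n\times d}$, whose rows $q_i,k_j,v_j$ are the queries, keys and values. It returns the matrix with rows

$$
\mathrm{Att}(Q,K,V)_i=\frac{\sum_{j=1}^n \exp(q_i\cdot k_j/d)\,v_j}{\sum_{j=1}^n \exp(q_i\cdot k_j/d)}. \tag{1}
$$

We use the scaling of [2]. Rescaling $Q$ gives the more common factor $1/\sqrt d$.

For long contexts, data movement accounts for much of the cost of (1). It is measured by the *I/O cost*, the number of words transferred between a fast memory of $M$ words and an unbounded slow memory [12]. FlashAttention [8] has I/O cost $O(n^2d^2/M)$. Saha and Ye [17] showed that this is optimal for $d^2\le M\le nd$ when exact attention is computed with standard matrix multiplication.

Approximation removes the quadratic dependence on $n$. Alman and Song [2] replace $\exp(q\cdot k/d)$ in (1) by $P(q\cdot k)$, for a polynomial $P$ of degree $g$. We call the resulting function $\mathrm{Att}_P$. Its kernel factors through the $r=\binom{d+g}{g}$ monomials of degree at most $g$.

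Papp, Sobczyk and Zouzias [16] analyzed the I/O cost of this method, and to our knowledge their bounds are the best available. Their lower bounds concern one graph, in which each monomial is computed directly from its variables. This leaves three questions. Can the gaps between their bounds be closed? Can another graph do better? What can be proved without fixing a graph?

### 1.1 Contributions

The analysis in [16] has four cases:

- **Case I:** $M=\Omega(dr)$. Here the cost is $\Theta(nd)$.
- **Case II:** $M=o(dr)$ and $g=o(\log M)$.
- **Case III:** $M=o(dr)$, $g=\Omega(\log M)$ and $g=o(\sqrt M)$.
- **Case IV:** $M=o(dr)$ and $g=\Omega(\sqrt M)$.

We show that one parameter governs all four. Let $\tau(x)=\binom{x+g}{g}$, so that $r=\tau(d)$, and define

$$
w=\min\{x\in\mathbb Z_{\ge1}:\ x\,\tau(x)\ge M\ \text{ or }\ x=d\}. \tag{2}
$$

A program is *query-local* if each value it computes depends on at most one row of $Q$. Values may depend on all of $K$ and $V$. FlashAttention, the algorithms of [16], and Horner-type schemes applied to each query are all query-local. Throughout, $d,g\ge1$, and $M$ is at least a sufficiently large absolute constant.

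**Theorem 1.1 (All cases).** *Let $n\ge r$ and let $P$ have degree $g$. A query-local arithmetic program computes $\mathrm{Att}_P$ with I/O cost*

$$
O\!\left(nd+\frac{n\,r\,d\,w}{M}\right).
$$

*If $d\ge g$, or if no coefficient of $P$ is zero, then every smooth query-local program for $\mathrm{Att}_P$ has I/O cost $\Omega(nd+nrdw/M)$. The implied constants are absolute.*

For $M\le dr$ the second term dominates, and Appendix E shows that

$$
w=\begin{cases}
\Theta\big(g\,M^{1/(g+1)}\big) & \text{if } g\le\log M,\\[1mm]
\Theta\Big(1+\dfrac{\log M}{\log(1+g/\log M)}\Big) & \text{if } g>\log M.
\end{cases} \tag{3}
$$

Here and below, $\log$ has base 2. The algorithm behind Theorem 1.1 uses a different basis of features. Most of its gain is also available with the original monomials.

**Theorem 1.2 (Monomial features).** *Let $n\ge r$.*

*(a) If $g\le\sqrt M$, the graph of [16] can be executed with I/O cost $O(nd+nrd(w+g)/M)$.*

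*(b) If monomials may share common factors, then $O(nd+nrd(w+\log M)/M)$ I/Os suffice for every $g$.*

Part (a) matches the lower bounds of [16] in Cases II and III. Table 1 compares the results.

**Table 1.** Each entry is the factor $F$ in an I/O bound of order $F\cdot nrd/M$. Bounds marked † assume $d\ge5g$.

| Case | Upper bound in [16] | Lower bound in [16], for their graph | Theorem 1.2(a), same graph | Theorem 1.1, tight for query-local programs |
|---|---|---|---|---|
| II | $(4e^2)^gM^{1/(g+1)}$ | $gM^{1/(g+1)}$ | $gM^{1/(g+1)}$ | $gM^{1/(g+1)}$ |
| III | $\min(d,\sqrt M)$ | $g$ † | $g$ | $\dfrac{\log M}{\log(1+g/\log M)}$ |
| IV | $\sqrt M$ | $\sqrt M$ † | already tight | $1$ |

The remaining two theorems apply to the approximation problem itself. The *standard regime* is the setting of [2]: $d=\Theta(\log n)$, entries are bounded by $B$ with $1\le B=o(\sqrt{\log n})$, and the error is $\epsilon=n^{-c}$ for a fixed $c>0$. In this regime, $g$ and $r$ are given by Lemma 2.1.

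**Theorem 1.3 (Any approximation scheme).** *In the standard regime, every continuous query-local program that approximates (1) within $\epsilon$ has I/O cost at least $\max\{nd,\ nr^{1-o(1)}/M\}$. Cost $O(nd+nr^{1+o(1)}/M)$ is achievable.*

**Theorem 1.4 (Mixing queries).** *For every $\delta>0$ there is a $C$ such that, for $n\ge r^C$, an arithmetic program with $O(1)$ words of fast memory computes $\mathrm{Att}_P$ with I/O cost*

$$
O_\delta\big(n(d+g)(rd)^{1/2+\delta}\big).
$$

*In the standard regime this gives cost $nr^{1/2+o(1)}$.*

### 1.2 Parameters and discussion

In Case II, Theorem 1.1 removes a factor exponential in $g$. In Cases III and IV it can go below the lower bounds of [16]. There is no contradiction. Those bounds charge $\Omega(g)$ words for generating a typical monomial, and our algorithm generates its features from fewer words.

In the standard regime, Theorem 1.3 shows that a query-local program with cost $O(nd)$ needs $M\ge r^{1-o(1)}$. So the memory required in Case I is nearly necessary, whichever approximation is used.

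Theorem 1.4 beats every such program when $M\le r^{1/2-\Omega(1)}$. In the standard regime this includes all of Cases III and IV, where the bounds of [16] are $nr^{1\pm o(1)}$. Hence query-locality cannot be dropped from our lower bounds.

Several ingredients come from earlier work.

- The balance $w\tau(w)\approx M$ and the grouping of variables are from [16]. Bounds of a similar shape for Khatri–Rao products appear in [4].
- We use the standard random covering argument [10]. Our feature basis is dual to the Chung–Yao interpolation lattice [7], also known as a star configuration [3].
- The main lower bound combines the segments of Hong and Kung [12] with the counting of Taylor coefficients associated with Hilbert's thirteenth problem [11]. Abelson [1] used derivatives to bound communication.
- Theorem 1.3 uses the Borsuk–Ulam argument from the theory of nonlinear widths [9]. Chen et al. [6] prove related bounds for a different resource, the space of streaming attention.
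- Theorem 1.4 adapts the baby-step/giant-step method of [5, 14].

## 2 Preliminaries

### 2.1 Approximate attention

**Problem 2.1 ([2]).** Given $Q,K,V\in[-B,B]^{n\times d}$, output a matrix that differs from $\mathrm{Att}(Q,K,V)$ by at most $\epsilon$ in every entry.

In the standard regime, put

$$
\beta=B^2,\qquad L=\ln(1/\epsilon),\qquad \Lambda=\ln(L/\beta),\qquad \gamma=L/\Lambda .
$$

The following routine estimates are proved in Appendix E.

**Lemma 2.1.** *In the standard regime there is a degree $g=(1+o(1))\gamma$ such that $\mathrm{Att}_P$ solves Problem 2.1, where $P$ is the degree-$g$ Taylor polynomial of $\exp(x/d)$. For this degree, $r=n^{o(1)}$, and both $d$ and $2^g$ are $r^{o(1)}$. For fixed $\delta\in(0,1)$ and $h=\lfloor(1-\delta)\gamma\rfloor$, we have $\binom dh=r^{1-\delta+o(1)}$.*

### 2.2 The Alman–Song method in an arbitrary basis

Let $\phi=(\phi_1,\dots,\phi_r)$ be a basis of the polynomials of degree at most $g$ on $\mathbb R^d$. We call its members *features*. The kernel $P(q\cdot k)$ has degree at most $g$ in each of $q$ and $k$. Hence there is a fixed $r\times r$ matrix $C_P$ with

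$$
P(q\cdot k)=\phi(q)^\top C_P\,\phi(k).
$$

Let $\Phi_Q$ and $\Phi_K$ have rows $\phi(q_i)$ and $\phi(k_j)$, and let $V'=[V\ \mathbf 1]$. The numerators and denominators of $\mathrm{Att}_P$ are the entries of

$$
\Phi_Q\,\big(C_P\,(\Phi_K^\top V')\big). \tag{4}
$$

The final divisions cost $O(nd)$ I/Os. In [2] and [16] the features are monomials. Then $C_P$ is diagonal and can be absorbed into $\Phi_Q$.

### 2.3 Model of computation

Each memory cell holds a real number. The inputs start in slow memory, and the $M$ cells of fast memory start empty. A *program* is a fixed finite sequence of loads, stores and compute steps. A compute step overwrites one fast cell with a fixed function of the contents of fast memory. The I/O cost is the number of loads and stores. Each output must be stored in its own cell, so the cost is at least $nd$.

A program is *arithmetic* if its steps use only $+,-,\times,/$ and constants. It is *continuous* if its steps are arbitrary continuous functions. It is *smooth* if each step is $C^\infty$ on an open set containing all arguments that occur. Red-blue pebblings of arithmetic graphs [12] are smooth programs, including pebblings with recomputation or partial computations [15]. As in [16], we allow the sums in the Alman–Song graph to be accumulated in any order.

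A *value* is an input or the result of a compute step, viewed as a function of $(Q,K,V)$. Loading or storing a value does not create a new one. A value is *$i$-active* if it depends on $q_i$, and *$i$-passive* otherwise. Thus a program is query-local if every value is $i$-active for at most one $i$.

The lower bound of Theorem 1.1 only needs the program to be correct on some nonempty open box of inputs where the denominators do not vanish. It therefore also covers finite decision trees with sign tests, since such a tree follows a single path on some open box.

## 3 The I/O Cost of Approximate Attention

This section proves Theorem 1.1 from two key lemmas and explains the other results. The remaining proofs are in Appendices A–D.

### 3.1 Intuition: tiles and seeds

Consider a tile of $a$ queries and $a$ features. Suppose that these features can be generated from $s$ numbers per query, which we call seeds. Then the tile occupies $O(sa)$ words. We can take $a\approx M/s$, for a total cost of about $nrds/M$.

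There are only $\tau(s)$ independent polynomials of degree at most $g$ in $s$ seeds. This suggests $s\tau(s)\gtrsim M$, and hence $s\gtrsim w$.

Two obstacles prevent the tiles of [16] from reaching $s\approx w$. First, different tiles generate many of the same features. We overcome this by enlarging the seed sets by a constant factor, which increases their yield enough to pay for the overlap. Second, a monomial can involve $g$ variables even when $w$ is much smaller than $g$. We overcome this by using powers of affine forms, chosen so that many of the forms lie in a common subspace of dimension $O(w)$.

### 3.2 A generic upper bound

A set of features *has $s$ seeds* if there are at most $s$ polynomials, each an affine form or a monomial, with the following property. Every feature in the set is a product of powers of these polynomials, or a power of a linear combination of them.

**Lemma 3.1.** *Let $1\le a\le r\le n$ and $5sa\le M$. Suppose the features are partitioned into $O(r/a)$ blocks, each of size at most $a$ and with $s$ seeds. Then $\Phi_K^\top V'$, and $\Phi_QH$ for any stored $H\in\mathbb R^{r\times(d+1)}$, can be computed with $O(nrd/a)$ I/Os, without combining different queries.*

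*Proof.* Split the rows of $Q$ into $O(n/a)$ strips of at most $a$ rows. Process each pair of a strip and a block in two steps.

1. Read the strip one column at a time, and accumulate the seeds of each row in fast memory. This costs $O(ad)$ I/Os.
2. Go through the $d+1$ output columns in groups of at most $s$. For each group, load the entries of $H$ belonging to the block and the partial outputs belonging to the strip. Add the block's contribution, generating each feature from the seeds when it is needed. Store the partial outputs. Over all groups this costs $O(ad)$ I/Os.

Generating a feature takes $O(1)$ extra cells, so at most $3sa+O(1)\le M$ cells are in use. There are $O(nr/a^2)$ pairs, which gives the bound.

For $\Phi_K^\top V'$, use strips of $K$. In step 2, read the strip's entries of $V'$ and update the block's rows of the product. ∎

We always apply the lemma with $5s\le M$ and

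$$
a=\min\{\tau(w),\ \lfloor M/(5s)\rfloor\}. \tag{5}
$$

By (2), either $\tau(w)\ge M/w$ or $\tau(w)=r$. Therefore

$$
\frac{nrd}{a}=O\!\left(nd+\frac{nrd\,(w+s)}{M}\right). \tag{6}
$$

The minimality of $w$ also gives $(w-1)w\le(w-1)\tau(w-1)<M$, so $w\le\sqrt{2M}$.

### 3.3 A basis with few seeds

We index features by the $g$-subsets of $[d+g]=\{1,\dots,d+g\}$. There are exactly $r$ of them. The first key lemma deals with the overlap between tiles.

**Key Lemma 3.2.** *Let $1\le x\le d$ and $1\le a\le\tau(x)$ be integers. The $g$-subsets of $[d+g]$ can be partitioned into at most $9r/a$ blocks of size at most $a$, such that the union of the sets in each block has at most $g+11x$ elements.*

The proof is in Appendix A.1. The next construction removes the additive term $g$.

For $S\subseteq[d+g]$, define the univariate polynomial

$$
\pi_S(z)=\prod_{j\in[d+g]\setminus S}(z-j).
$$

For $q\in\mathbb R^d$, let $\ell_q$ be the linear functional on polynomials of degree at most $d$ that sends $1,z,\dots,z^d$ to the coordinates of $(1,q)$. If $|S|=g$, then $\pi_S$ has degree $d$, and we set

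$$
\phi_S(q)=\ell_q(\pi_S)^g .
$$

**Lemma 3.3.** *The $r$ polynomials $\phi_S$ form a basis of the polynomials of degree at most $g$ on $\mathbb R^d$. If $A\subseteq[d+g]$ has $g+u$ elements, then $\{\phi_S:S\subseteq A\}$ has $u+1$ seeds.*

*Proof.* Suppose that $\sum_S c_S\phi_S=0$. Then $\sum_Sc_S\,\ell(\pi_S)^g=0$ for every functional $\ell$ with $\ell(1)=1$. By homogeneity and continuity, the same holds for every functional.

Fix a $g$-set $S'$ and take $\ell(\pi)=\sum_{j\in S'}\xi_j\pi(j)$, with free parameters $\xi_j$. Extracting the coefficient of $\prod_{j\in S'}\xi_j$ gives

$$
g!\sum_S c_S\prod_{j\in S'}\pi_S(j)=0 .
$$

The product is nonzero exactly when $S'\subseteq S$, that is, when $S=S'$. Hence $c_{S'}=0$. So the $r$ polynomials are independent, and they form a basis.

If $S\subseteq A$, then $\pi_S$ is $\pi_A$ times a polynomial of degree $u$. Thus $\ell_q(\pi_S)$ is a fixed linear combination of the affine forms $\ell_q(z^j\pi_A)$ for $0\le j\le u$. ∎

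### 3.4 Proof of Theorem 1.1

The second key lemma makes the counting in Section 3.1 rigorous, even for programs that use no features at all. Let $\rho$ be the number of exponent vectors $\alpha$ with $c_\alpha\ne0$ in the expansion $P(q\cdot k)=\sum_\alpha c_\alpha q^\alpha k^\alpha$.

**Key Lemma 3.4.** *If $n\ge\rho$, then every smooth query-local program for $\mathrm{Att}_P$ has I/O cost at least*

$$
\frac{n(\rho-1)\,d\,w}{6M}.
$$

The proof is in Appendix A.2. The idea is that the Taylor expansion of output row $i$ in $q_i$ has $\rho d$ degrees of freedom. A part of the program with $M$ I/Os, which receives and passes on $x$ values depending on $q_i$, contributes at most $\min\{2M,\,x\tau(x)\}\le 2Mx/w$ of them.

*Proof of Theorem 1.1.* For the upper bound, let $s=12w$. Since $w\le\sqrt{2M}$ and $M$ is large, we have $5s\le M$. Choose $a$ by (5) and apply Key Lemma 3.2 with $x=w$. By Lemma 3.3, each resulting block of features $\phi_S$ has $11w+1\le s$ seeds. Lemma 3.1 and (6) bound the cost of the two outer multiplications in (4) by $O(nd+nrdw/M)$.

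It remains to multiply by the constant matrix $C_P$. For each of the $d+1$ columns, compute $\lfloor M/2\rfloor$ output entries at a time by scanning the $r$ input entries. This costs $O(rd+r^2d/M)$, which is within the bound because $n\ge r$. This step does not involve $Q$, so the whole program is query-local.

For the lower bound, note that $\rho=r$ if no coefficient of $P$ is zero. If $d\ge g$, the terms of degree exactly $g$ already give

$$
\rho\ge\binom{d+g-1}{g}=\frac{d}{d+g}\,r\ge\frac r2 .
$$

Let $T$ be the I/O cost. We have $T\ge nd\ge ndw/M$. Adding this to $6T\ge n(\rho-1)dw/M$ gives $7T\ge nrdw/(2M)$. Together with $T\ge nd$, this proves the claim. ∎

**Remark.** The constants in this program depend only on $d$, $M$ and $P$. If they must be loaded from slow memory, the upper bound still holds for $n\ge r^2$.

Indeed, a strip and a block use at most $s(d+1)$ constants for the seeds and $sa$ constants for the features. This is $O(ad)$ words, because $s=O(\min(a,d))$. The former are read with their columns, and the latter occupy $sa$ further cells, for which there is room. Multiplying by $C_P$ naively costs $O(r^2d)=O(nd)$.

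### 3.5 Monomials, other approximations, and mixing queries

Monomials can also be indexed by $g$-subsets of $[d+g]$, in such a way that each subset contains the variables of its monomial. Key Lemma 3.2 then gives Theorem 1.2(a). For part (b), we first group monomials by a long common factor, which serves as a single seed. Appendix B gives the details.

Theorem 1.3 cannot use derivatives, since a small output error says nothing about them. In Appendix C we construct a high-dimensional sphere of value matrices on which antipodal points must receive different outputs. We then apply the Borsuk–Ulam theorem.

For Theorem 1.4, we split each monomial into two factors, each from a family of about $\sqrt r$ members. Processing many queries then becomes a very rectangular matrix product. Appendix D carries this out.

## 4 Discussion and Conclusion

We determined the I/O cost of polynomial attention up to an absolute constant among smooth query-local programs, in all four regimes. In the standard regime, no other continuous query-local approximation scheme improves on it by more than a factor $r^{o(1)}$.

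Two limitations remain. First, like [16], we count real numbers rather than bits. We have not analyzed the conditioning of the basis in Lemma 3.3. Theorem 1.2(b) avoids this change of basis and loses at most a factor $O(\log M)$.

Second, the I/O complexity of unrestricted programs is still open. In the standard regime it lies between $nd$ and $O\big(nd+nr^{o(1)}\min\{r/M,\sqrt r\}\big)$. It would be interesting to know whether the gains from a large cache and from mixing queries can be combined.

## A Proofs of the Key Lemmas

### A.1 Upper bound: proof of Key Lemma 3.2

Put $v=d+g$. It suffices to find at most $8r/\tau(x)$ subsets of $[v]$, each of size at most $g+11x$, such that every $g$-set lies in one of them. Given such a cover, assign each $g$-set to one member containing it, and cut each resulting class into blocks of size at most $a$. This gives at most $8r/\tau(x)+r/a\le9r/a$ blocks.

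If $d\le11x$, the single set $[v]$ is such a cover. Assume from now on that $d>11x$.

**The case $x\ge g$.** Let $h=\lceil11x/g\rceil$, so that $11x\le hg\le11x+g<v$. Divide $[v]$ into $m=\lceil v/h\rceil$ groups of size at most $h$. Then $g\le m\le2v/h$.

The unions of $g$ groups cover all $g$-sets and have size at most $g+11x$. Since $4e<11$, their number is

$$
\binom mg\le\Big(\frac{2ev}{11x}\Big)^g\le\Big(\frac{v}{2x}\Big)^g\le\Big(\frac{d+g}{x+g}\Big)^g\le\prod_{j=1}^g\frac{d+j}{x+j}=\frac r{\tau(x)} .
$$

**The case $x<g$.** Let $N=\tau(2x)$. A uniformly random $(g+2x)$-subset of $[v]$ contains a given $g$-set with probability $N/r$. Choose $\lceil(r/N)\ln N\rceil$ such subsets independently. The expected number of uncovered $g$-sets is at most $r/N$.

Fix an outcome with at most this many uncovered sets, and add those sets to the cover. The cover now has at most $1+(r/N)(1+\ln N)$ members.

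Put $y=x\ln(1+g/(2x))$. Then $y\ge x\ln(3/2)\ge0.4x$. The bound $N\le\big(e(1+g/(2x))\big)^{2x}$ gives $\ln N\le2x+2y\le7y$. On the other hand,

$$
\frac{N}{\tau(x)}=\prod_{j=x+1}^{2x}\Big(1+\frac gj\Big)\ge e^y\ge1+y .
$$

So the cover has at most $1+7r/\tau(x)\le8r/\tau(x)$ members. ∎

### A.2 Lower bound: proof of Key Lemma 3.4

**Segments.** Let the program have I/O cost $T$. Cut it into *segments* after every $M$-th I/O.

An *entry value* of a segment is a value that is not created in the segment but is in fast memory at some time during it. An *exit value* is a value created in the segment that is stored during it, or is in fast memory at the cut that ends it. These definitions have the following consequences.

- A segment has at most $2M$ entry values.
- Every entry value, and every output, is an input or an exit value. For an entry value, the segment that created it is an earlier one.
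- Every exit value is a fixed function of the segment's entry values, obtained by composing its compute steps. In a smooth program, this function is smooth near every tuple that occurs.

Charge each entry value to a load or to a cell at the preceding cut. Charge each exit value to a store or to a cell at the following cut. There are at most $T/M$ cuts, so the numbers of entry and exit values sum to at most $3T$ over all segments.

Let $x_{i,t}$ be the number of $i$-active entry and exit values of segment $t$. Query-locality gives

$$
\sum_{i=1}^n\sum_t x_{i,t}\le3T. \tag{7}
$$

**The Taylor expansion of one output row.** Distinct monomials are linearly independent, and $n\ge\rho$. So the $n\times\rho$ matrix $(c_\alpha k_j^\alpha)$ has rank $\rho$ for a dense set of matrices $K$. Fix a point $(Q^\circ,K^\circ,V^\circ)$ of the input box with such a $K^\circ$.

Fix a row $i$, and freeze $K$ and all other queries at this point. Every value is now a smooth function of $q=q_i$ and $V$. For a value $f$, let $Jf$ be its Taylor polynomial of order $g$ in $q$ at $q_i^\circ$. The coefficients of $Jf$ are functions of $V$.

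Output row $i$ is $y=N(q,V)/D(q)$, where $N=\sum_jP(q\cdot k_j^\circ)v_j$ and $D$ does not depend on $V$. By the choice of $K^\circ$, the linear map $V\mapsto N(\cdot,V)$ has rank $\rho d$. Since $N$ has degree at most $g$ in $q$, it is the order-$g$ truncation of $D\cdot Jy$. Hence

$$
\text{the linear map } V\mapsto Jy \text{ has rank at least } \rho d. \tag{8}
$$

**A short record for each segment.** Consider a segment with $x=x_{i,t}\ge1$. Let $u$ be the vector of its $i$-active entry values, and $b$ the vector of its $i$-passive entry values. Each $i$-active exit value has the form $F(u,b)$.

Let $u^\circ(V)=u(q_i^\circ,V)$, which is the constant term of $Ju$. Since $b$ does not depend on $q$, the chain rule gives

$$
J\big(F(u,b)\big)=\sum_{|\alpha|\le g}\frac{\partial_u^\alpha F\big(u^\circ(V),b(V)\big)}{\alpha!}\,(Ju-u^\circ)^\alpha , \tag{9}
$$

where the right side is truncated at order $g$. Define the *record* of the segment as follows.

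- If $x<w$, record all the numbers $\partial_u^\alpha F(u^\circ(V),b(V))$ in (9), for all $i$-active exit values. Here $w\ge2$, so by (2) their number is at most
$$
x\tau(x)\le x\tau(w-1)<\frac{xM}{w-1}\le\frac{2Mx}{w}.
$$
- If $x\ge w$, record $u^\circ(V)$ and $b(V)$. These are at most $2M\le2Mx/w$ numbers.

In both cases the record is a smooth function of $V$. Also, in both cases the derivatives in (9) are fixed smooth functions of the record.

**Counting dimensions.** Let $R(V)$ list the records of all these segments, followed by any $i$-passive outputs in row $i$. Its length is at most $d+(2M/w)\sum_tx_{i,t}$.

The $i$-active inputs are the coordinates of $q$, and their Taylor polynomials do not depend on $V$. Apply (9) to the segments in order. This recovers from $R(V)$ the Taylor polynomial of every $i$-active exit value, and therefore $Jy$. Each step is a fixed smooth operation.

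So $Jy=\Psi(R(V))$ near $V^\circ$, for a map $\Psi$ that is smooth near $R(V^\circ)$. The derivative of $V\mapsto Jy$ therefore has rank at most the length of $R$. By (8),

$$
\sum_tx_{i,t}\ge\frac{(\rho-1)\,d\,w}{2M}.
$$

Summing over $i$ and using (7) proves the lemma. ∎

## B Proof of Theorem 1.2

In this appendix and in Appendix D, we write $z_1,\dots,z_d$ for the coordinates of a query or key, and set $z_0=1$.

**Part (a).** Consider a monomial $z_{i_1}^{e_1}\cdots z_{i_t}^{e_t}$ of degree at most $g$, with $1\le i_1<\dots<i_t\le d$ and all $e_j\ge1$. Let $E\subseteq[g]$ be the set of partial sums $e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_t$. Assign to the monomial the set

$$
\{i_1,\dots,i_t\}\ \cup\ \{d+j:\ j\in[g]\setminus E\}.
$$

This is a bijection onto the $g$-subsets of $[d+g]$. By Key Lemma 3.2, we obtain the following.

> (∗) For $1\le x\le d$ and $1\le a\le\tau(x)$, the monomials of degree at most $g$ split into at most $9r/a$ blocks of size at most $a$, each involving at most $g+11x$ variables.

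Take $x=w$ and $s=g+11w$. Since $s=O(\sqrt M)$, we have $5s\le M$. Choose $a$ by (5), and use the variables of each block as its seeds. The schedule of Lemma 3.1 then computes every monomial directly from its variables, so it executes the graph of [16]. The bound follows from (6).

**Part (b).** Let $h=\lceil\log M\rceil$. If $g\le h$, apply part (a). Otherwise let $s=12h+2$ and choose $a$ by (5), so that $a\le2^h$. By Lemma 3.1 and (6), it suffices to form $O(r/a)$ blocks of size at most $a$ with $s$ seeds each.

If $d\le h$, all $d$ variables can be seeds, and any partition into $\lceil r/a\rceil$ blocks of size at most $a$ works.

If $h<d\le g$, classify the monomials by the exponents of $z_{h+1},\dots,z_d$. The number of classes is

$$
\tau(d-h)=r\prod_{j=d-h+1}^d\frac{j}{j+g}\le\frac r{2^h}\le\frac ra .
$$

Each class has $h+1$ seeds: its common factor and $z_1,\dots,z_h$. Cutting the classes into blocks gives at most $2r/a$ blocks.

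If $h<g<d$, write each monomial as a product of exactly $g$ factors from $z_0,\dots,z_d$, sorted by index. Classify the monomials by their first $g-h$ factors. The number of classes is

$$
\binom{d+g-h}{g-h}=r\prod_{j=g-h+1}^g\frac j{j+d}\le\frac r{2^h}\le\frac ra .
$$

Suppose the common factor of a class ends with $z_t$. The remaining factors range over all monomials of degree at most $h$ in $z_{t+1},\dots,z_d$, padded to degree $h$ by a power of $z_t$.

If $d-t\le h$, the whole class has $h+2$ seeds. Otherwise apply (∗) with dimension $d-t$, degree $h$ and $x=h$. This is allowed because $\binom{2h}{h}\ge2^h\ge a$. Each resulting block needs at most $12h$ variables, together with $z_t$ and the common factor.

In either case, a class of size $m$ yields at most $1+9m/a$ blocks with $s$ seeds. The total is at most $10r/a$. ∎

## C Proof of Theorem 1.3

The upper bound follows from Theorem 1.1 and Lemma 2.1, since $w\le d=r^{o(1)}$. The lower bound $nd$ is the cost of storing the output.

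For the other lower bound, fix $\delta\in(0,1)$. Let $h=\lfloor(1-\delta)\gamma\rfloor$ and $p=\binom dh$. By Lemma 2.1, $p=r^{1-\delta+o(1)}=n^{o(1)}$.

**A sphere of hard inputs.** For $\xi\in\{\pm1\}^d$ and $S\subseteq[d]$, let $\chi_S(\xi)=\prod_{j\in S}\xi_j$. Given points $\xi^{(1)},\dots,\xi^{(n)}$ of the cube, let $X$ be the $n\times p$ matrix with entries $\chi_S(\xi^{(j)})$ for $|S|=h$. Put $G=X^\top X/n$.

For independent uniform points, $\mathbb E\|G-I\|_F^2\le p^2/n$, which is at most $1/4$ for large $n$. Fix points with $\|G-I\|_F\le1/2$, and set $k_j=B\xi^{(j)}$.

Let $\mathcal S$ be the sphere of matrices $Z\in\mathbb R^{p\times d}$ with $\|Z\|_F=p^{-1/2}$. For $Z\in\mathcal S$, set $V=XZ$. By Cauchy–Schwarz, all entries of $V$ lie in $[-1,1]$.

We claim that for every $Z\in\mathcal S$, some query $q=B\xi$ gives an output entry of magnitude greater than $\epsilon$. On the cube,

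$$
\exp(\beta\,\xi\cdot\xi'/d)=\cosh^d(\beta/d)\sum_{S\subseteq[d]}\tanh^{|S|}(\beta/d)\,\chi_S(\xi)\chi_S(\xi').
$$

Consider the numerator of (1), divided by $n$, as a vector-valued function of $\xi$. Its Fourier coefficients of degree $h$ form the matrix $\cosh^d(\beta/d)\tanh^h(\beta/d)\,GZ$. We have $\|GZ\|_F\ge\frac12p^{-1/2}$. The denominator of (1), divided by $n$, is at most $e^\beta$.

By Parseval's identity, some $\xi$ therefore gives an output entry of magnitude at least

$$
\frac{e^{-\beta}\tanh^h(\beta/d)}{2\sqrt{pd}}
=\exp\big(-h(\Lambda+O(1))-o(L)\big)
=\epsilon^{\,1-\delta+o(1)}>\epsilon .
$$

This proves the claim for large $n$.

**Antipodal inputs.** Cut the program into segments as in Appendix A.2. Inequality (7) does not use smoothness. Fix a row $i$, use the keys above, and set all other queries to zero.

Let $T_i$ be the number of segments with $x_{i,t}\ge1$. Let $R(Z)$ list the $i$-passive entry values of these segments, followed by any $i$-passive outputs in row $i$. This is a continuous function on $\mathcal S$ with at most $2MT_i+d$ coordinates. By induction over the segments, $q_i$ and $R(Z)$ determine every $i$-active exit value. Hence they determine output row $i$.

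Suppose that $2MT_i+d<pd$. The Borsuk–Ulam theorem states that a continuous map from the sphere in $\mathbb R^m$ to $\mathbb R^{m-1}$ agrees on some pair of antipodal points. So $R(Z)=R(-Z)$ for some $Z\in\mathcal S$.

For every $q_i$, the program then returns the same row $i$ on $Z$ and on $-Z$. The two correct rows are negatives of each other. By the claim, for some $q_i$ they differ by more than $2\epsilon$ in some entry. This contradicts correctness.

Hence $T_i\ge(p-1)d/(2M)$ for every $i$. By (7), the I/O cost is at least

$$
\frac{n(p-1)d}{6M}=\frac{n\,r^{1-\delta+o(1)}}{M}.
$$

Since $\delta$ was arbitrary, the theorem follows. ∎

## D Proof of Theorem 1.4

Let $\omega(a,b,c)$ be the exponent of multiplying an $m^a\times m^b$ matrix by an $m^b\times m^c$ matrix. It is symmetric in its arguments. Lotti and Romani [13] proved that $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$.

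Fix an integer $\kappa$ with $\omega(1,1,\kappa)<\kappa+1+\delta$. For $n\ge m^\kappa$, split the long dimension into pieces of length $m^\kappa$. Products of shapes $(m\times n)(n\times m)$ and $(n\times m)(m\times m)$ then take $O_\delta(nm^{1+\delta})$ arithmetic operations.

**Splitting the monomials.** Consider lattice paths from $(0,0)$ to $(d,g)$ with unit steps right and up. Give an upward step in column $j$ the weight $z_j$, and a rightward step the weight $1$. Taking the product of the weights is a bijection from paths to monomials of degree at most $g$.

Let $A(j,l)=\binom{j+l}{l}$ be the number of paths from the origin to $(j,l)$. It is nondecreasing in both coordinates. Put $\theta=\sqrt{r(d+1)}$, so that $d+1\le\theta\le r$. Cut each path at its first vertex $u$ with $A(u)\ge\theta$. Such a vertex is the first one with $A\ge\theta$ in its row or in its column. So there are at most $d+g+2$ cut vertices.

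The paths cut at $u$ are exactly the concatenations of a prefix from a set $\mathcal P_u$ and a suffix from a set $\mathcal T_u$. The set $\mathcal P_u$ consists of the paths to $u$ whose previous vertex has $A<\theta$. The set $\mathcal T_u$ consists of all paths from $u$ to $(d,g)$. Therefore

$$
|\mathcal P_u|<2\theta,\qquad |\mathcal T_u|\le\frac r{A(u)}\le\frac{\theta}{d+1}.
$$

Let $m=\lceil2\theta\rceil$. Then $m\le2r\le r^2$, so $n\ge r^{2\kappa}$ implies $n\ge m^\kappa$. We take $C=2\kappa$.

**Computing the weights.** For each query and key, tabulate the powers of its coordinates. This takes $O(dg)=O(gm)$ operations. Each suffix weight then takes $O(d)$ operations.

The weights of the paths to a vertex $(j,l)$ are all the monomials of degree at most $l$ in $z_1,\dots,z_j$. They can be computed with one multiplication each. We do this for the at most two predecessors of $u$ with $A<\theta$, and multiply by the weight of the last step. So all weights for one cut vertex take $O(m)$ operations per row.

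**The two products.** Identify prefixes $\mu\in\mathcal P_u$ and suffixes $\nu\in\mathcal T_u$ with their weights. Let $c_{\mu\nu}$ be the coefficient of $\mu(q)\nu(q)\mu(k)\nu(k)$ in $P(q\cdot k)$. For all $\mu,\nu$ and $b\in[d+1]$, compute

$$
H_{\mu,(\nu,b)}=c_{\mu\nu}\sum_{j=1}^n\mu(k_j)\,\big(\nu(k_j)V'_{jb}\big).
$$

After padding with zeros, this is a product of shape $(m\times n)(n\times m)$, followed by $O(m^2)$ scalings.

The contribution of $u$ to entry $(i,b)$ of (4) is

$$
\sum_{\nu\in\mathcal T_u}\nu(q_i)\sum_{\mu\in\mathcal P_u}\mu(q_i)\,H_{\mu,(\nu,b)} .
$$

The inner sums form a product of shape $(n\times m)(m\times m)$. The outer sums take $O(m)$ operations per query.

Over all cut vertices, the total is $O_\delta(n(d+g)m^{1+\delta})$ operations, where $m=O(\sqrt{rd})$. Each operation needs $O(1)$ I/Os and $O(1)$ fast cells. This proves the first statement.

In the standard regime, $r=n^{o(1)}$ and $d+g=r^{o(1)}$. So every fixed $\delta$ is admissible for large $n$, which gives the second statement. ∎

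## E Technical lemmas

### E.1 The size of $w$

We prove (3). Let $M\le dr$, so that $w$ is the least positive integer with $w\tau(w)\ge M$. If $w\le g$, then

$$
M\le w\tau(w)\le2^w\Big(\frac{e(w+g)}{w}\Big)^w\le\Big(\frac{4eg}{w}\Big)^w. \tag{10}
$$

**The case $g\le\log M$.** Since $x\tau(x)\ge x(x/g)^g$, we have $w\le\lceil gM^{1/(g+1)}\rceil$.

If $w\le g$, then (10) and $2^g\le M$ give $g/w\le\log(4eg/w)$, so $g<7w$. Thus $w+g\le8w$ in all cases. It follows that

$$
M\le w\tau(w)=(g+1)\binom{w+g}{g+1}\le\Big(\frac{16ew}{g}\Big)^{g+1}.
$$

Hence $w\ge gM^{1/(g+1)}/(16e)$.

**The case $g>\log M$.** Put $t=g/\log M>1$ and $x_0=\log M/\log(1+t)\le\log M$. We have $\tau(x)\ge(1+g/x)^x$, and the right side increases with $x$. So $\tau(\lceil x_0\rceil)\ge(1+t)^{x_0}=M$, which gives $w\le\lceil x_0\rceil\le g$.

For $y=(\log M)/w$, inequality (10) now gives

$$
y\le\log(4ety)\le\log(4et)+1+y/2 .
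$$

Hence $y=O(\log(1+t))$, and so $w=\Omega(x_0)$. Since also $w\ge1$, we get $w=\Theta(1+x_0)$. ∎

### E.2 Proof of Lemma 2.1

We have $L=\Theta(\log n)$ and $1\le\beta=o(L)$. So $\Lambda\to\infty$ and $L/\ln L\le\gamma=o(L)$.

All scores $q\cdot k/d$ lie in $[-\beta,\beta]$. On this interval, the degree-$g$ Taylor polynomial of the exponential has relative error at most

$$
\eta=e^{2\beta}\Big(\frac{e\beta}{g+1}\Big)^{g+1}.
$$

If $\eta\le1/2$, each normalized attention weight has relative error at most $4\eta$. The output error is then at most $4B\eta$.

For fixed $x>1$ and $g=\lceil x\gamma\rceil$,

$$
\ln\eta=2\beta-(g+1)\big(\Lambda-\ln\Lambda+O(1)\big)=-(x+o(1))L .
$$

So $4B\eta\le\epsilon$ for large $n$. Letting $x$ tend to $1$ slowly gives a valid degree $g=(1+o(1))\gamma$.

Finally, let $h=(x+o(1))\gamma$ for any fixed $x>0$. Then $d/h=\Theta(\Lambda)$. By the standard bounds on binomial coefficients, both $\ln\binom dh$ and $\ln\binom{d+h}{h}$ equal $(x+o(1))\gamma\ln\Lambda$. In particular, $\ln r=(1+o(1))\gamma\ln\Lambda$. This quantity is $o(L)$, and it grows faster than both $g$ and $\ln d$. All remaining claims follow. ∎
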